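# A Convexity Preserving Nonconvex Regularization That Declips Sparse Signals up to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous declipping and denoising of a signal of length $m$ with about $k$ Gaussian DCT coefficients at random positions. The signal is clipped at $\vartheta$ times its RMS value, so that on the order of $\vartheta m$ samples survive, at locations determined by the signal. We propose a nonconvex regularizer under which the regularized negative log-likelihood stays convex. Up to logarithmic factors, the model recovers the signal for $k\le\vartheta m$: exactly without noise, and with the optimal waveform error under noise. No estimator achieves exact recovery beyond this limit. In contrast, every symmetric convex regularizer, and every generalized Moreau enhancement of one that satisfies the standard overall convexity condition, fails beyond $k\approx\vartheta^3m$.

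**Index Terms:** declipping, convexity preserving regularization, generalized Moreau enhancement, signal-dependent sampling.

## I. Introduction

Simultaneous declipping and denoising is the estimation of $x^\star\in\mathbb R^m$ from
$$y=\operatorname{clip}_\vartheta(x^\star+\varepsilon),\qquad \varepsilon\sim N(0,s^2\mathrm{Id}),$$
where $\operatorname{clip}_\vartheta$ projects each entry onto $[-\vartheta,\vartheta]$ and $U^\top x^\star$ is sparse for a known orthogonal matrix $U$. Let $\Omega:=\{i:|y_i|<\vartheta\}$, and let $\Phi$ be the standard normal distribution function. Up to a constant, the negative log-likelihood [2] is
$$f(u):=\sum_{i\in\Omega}\frac{(u_i-y_i)^2}{2s^2}-\sum_{i\notin\Omega}\log\Phi\Big(\frac{\operatorname{sign}(y_i)u_i-\vartheta}{s}\Big).$$
For $s=0$, we let $f$ be $0$ on $\{u:\operatorname{clip}_\vartheta(u)=y\}$ and $+\infty$ elsewhere.

Yata, Kume and Yamada [1] combined this fidelity with the generalized Moreau enhancement (GME) of a convex seed $\Psi$:
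$$\operatorname*{minimize}_u\ f(u)+\mu\Psi_B(U^\top u),\qquad \Psi_B:=\Psi-\min_v\Big[\Psi(v)+\tfrac12\|B(\cdot-v)\|^2\Big].\tag{1}$$
The choice $B=0$ gives ordinary convex regularization. They ensure convexity of (1) through the condition
$$(C_1):\quad f-\tfrac\mu2\|BU^\top\cdot\|^2\ \text{ is convex},$$
and report a numerical improvement over the $\ell_1$ norm for DCT-sparse signals. We consider the following alternative.

**Problem 1 (Proposed model).** Let $H(u):=\sum_i\int_0^{u_i}\operatorname{clip}_\vartheta(r)\,dr$ be the Huber function. For $\mu>0$ and $\gamma\ge0$,
$$\operatorname*{minimize}_u\ J(u):=f(u)+\mu\big(\|U^\top u\|_1-\gamma H(u)\big).\tag{2}$$

The subtracted term in (2) acts on the samples, whereas the $\ell_1$ norm acts on the coefficients. We address two questions.

- **(Q1)** How severely can a sparse signal be clipped and still be recovered by an overall convex model?
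- **(Q2)** Does a nonconvex regularizer recover signals that convex regularizers cannot?

Up to logarithmic factors, the answers are as follows.

| Method | Largest recoverable $k$ |
|---|---|
| Best model (1) with a symmetric seed, under $(C_1)$ | $\vartheta^3m$ |
| Model (2) | $\vartheta m$ |
| Any estimator, even with known support | $\vartheta m$ |

The gap comes from the direction $x^\star$ itself. The unclipped samples carry a fraction of order $\vartheta$ of the energy of a typical sparse vector, but only a fraction of order $\vartheta^3$ of the energy of $x^\star$. A convex regularizer shrinks along exactly this weakly observed direction. The term $-\gamma H$ cancels that shrinkage.

Section II gives the signal model and tools, and Section III states the results. Section IV analyzes the set of unclipped samples. Section V proves the theorems.

### Related works

Convexity preserving regularization goes back to Blake and Zisserman [3]. The GME was developed in [4], [5], and more general smoothed difference-of-convex regularizers appear in [6].

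Weinstein and Wakin [7] observed numerically that $\ell_1$ declipping of spectrally sparse signals needs many more unclipped samples than reweighted or greedy methods. The coherence-based guarantees of [8], [9] allow a clipped fraction of at most $O(1/k)$ and $O(1/\log m)$, respectively.

Heavy saturation has been analyzed for independent random measurement vectors [10], [11]. The cubic scale of the weakly observed direction also appears in the stability bounds of [11]. That independence is unavailable when the samples themselves are clipped. Linear functionals built from saturated measurements were used in [12], [13], and our rule for $\gamma$ adapts the normalization of [12].

Our proof follows the scheme of Candès and Plan [14], which combines an inexact dual certificate with a weak restricted isometry property. The main work is to establish both for a sampling set that is a function of the signal. We use Hermite moment estimates in the spirit of [15], [16] and a smoothed form of the Maurey–Pisier inequality [17].

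## II. Preliminaries

### A. Signal model and notation

The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ denote the Euclidean, operator and Frobenius norms, and $\circ$ is the entrywise product. Scalar functions act entrywise on vectors, and $G\sim N(0,1)$.

**Assumption 1.** Fix $K\ge1$ and put $\kappa:=k/m$.

1. $U$ is orthogonal, $|U_{ij}|\le K/\sqrt m$, and $\|U\circ U-\mathbf 1\mathbf 1^\top/m\|_{\rm op}\le K/\sqrt m$.
2. $S$ contains each index independently with probability $\kappa$. Given $S$, we have $x^\star=\kappa^{-1/2}U_Sg$, where $U_S$ consists of the columns indexed by $S$ and $g$ is standard Gaussian in $\mathbb R^S$. Thus $\mathbb E(x_i^\star)^2=1$.
3. $0<\vartheta\le1$, $0\le s\le\vartheta/\log m$, and $\varepsilon$ is independent of $(S,g)$.

**Example 1.** Normalized Hadamard matrices satisfy item 1. So does the DCT-II basis, with $K=\sqrt2$. Indeed, $mU_{ij}^2-1$ vanishes for $j=0$ and equals $\cos(2\pi(i+\frac12)j/m)$ otherwise. Apart from one zero column, this is the real part of $\sqrt m$ times a unitary matrix.

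"Whp" means with probability tending to one as $m\to\infty$, uniformly over the permitted parameters. Constants $C$ depend only on $K$. The letter $L$ denotes a power of $\log m$ with an absolute exponent. Both may change from line to line.

We mostly work in the range
$$\log^{C_0}m\le k\le\vartheta m/\log^{C_0}m.\tag{3}$$
The absolute constant $C_0$ is chosen last, and the exponents in $L$ do not depend on it. Hence
$$\eta:=(\kappa/\vartheta+k^{-1/2})^{1/4}\quad\text{satisfies}\quad L\eta=o(1)$$
for every $L$ that occurs.

### B. Selected tools in probability

For a symmetric tensor $T$ of order $r+r'$, let $\|T\|_{r|r'}$ be the operator norm of its flattening with $r$ row indices.

**Fact 1 (Matrix Khintchine inequality [18, Thm. 4.1.1], applied $d$ times).** Let $T$ be a symmetric tensor of order $d+2\le5$ in dimension at most $m$. Its contraction with independent standard Gaussian vectors satisfies
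$$\mathbb E\|T[g^1,\dots,g^d]\|_{\rm op}\le L\max_{1\le r\le d+1}\|T\|_{r|d+2-r}.$$

**Fact 2 (Chaining).** For $1\le k'\le m$, let $\mathcal K:=\{v:\|v\|\le1,\ \|U^\top v\|_1\le\sqrt{k'}\}$. Dudley's entropy integral of $\mathcal K$ for $\|\cdot\|_\infty$ is at most $C\sqrt{k'/m}\log^2m$ [19]. This has two consequences.

- (a) A centered Gaussian process with $X_0=0$ and $\|X_v-X_{v'}\|_{L^2}\le M\|v-v'\|_\infty$ satisfies $\mathbb E\sup_{\mathcal K}|X_v|\le LM\sqrt{k'/m}$.
- (b) Suppose that the matrices $A_v$ depend linearly on $v$ and $\|A_v\|_{\rm op}\le M\|v\|_\infty$. Then, by [20, Thm. 3.5],
$$\mathbb E\sup_{\mathcal K}\|A_vg\|\le C\sup_{\mathcal K}\|A_v\|_{\rm F}+LM\sqrt{k'/m}.$$

**Fact 3 (Hermite polynomials).** Let $\psi_\nu$ be the orthonormal Hermite polynomials, and put $\hat F(\nu):=\mathbb EF(G)\psi_\nu(G)$. Then $|\psi_\nu(r)|\le2e^{r^2/4}$ (Cramér), and $\|\psi_\nu(G)\|_{L^p}\le p^{\nu/2}$ for $p\ge2$ (hypercontractivity). For $0\le\lambda<1$, Mehler's formula reads
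$$\mathbb EF(\lambda r+\sqrt{1-\lambda^2}\,G)=\sum_\nu\lambda^\nu\hat F(\nu)\psi_\nu(r).$$

## III. Properties of Problem 1 and limits of declipping

### A. Overall convexity and iterative algorithm

**Proposition 1.** Suppose that $s>0$ and $\mu\gamma s^2\le1/2$. Then $f-\mu\gamma H-\|(\cdot)_\Omega\|^2/(4s^2)$ is convex, and hence so is $J$. If $J$ has a minimizer, the soft-thresholding iteration
$$u\leftarrow U\operatorname{soft}_{\mu s^2}\Big(U^\top\big[u-s^2\nabla f(u)+\mu\gamma s^2\operatorname{clip}_\vartheta(u)\big]\Big)$$
converges to one. For $s=0$, $J$ is convex for every $\gamma$.

*Proof.* The second derivative of each summand of $H$ is $1$ on $(-\vartheta,\vartheta)$ and $0$ outside. For $i\in\Omega$, the $i$th summand of $f$ has second derivative $s^{-2}$.

For $y_i=\vartheta$, the second derivative at $r$ is $s^{-2}\mathsf m'((\vartheta-r)/s)$, where $\mathsf m:=\Phi'/(1-\Phi)$. By [21], $\mathsf m'$ is increasing with values in $(0,1)$. Since $\mathsf m'(0)=2/\pi$, the curvature exceeds $1/(2s^2)$ for $r\le\vartheta$. The case $y_i=-\vartheta$ is symmetric.

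This proves convexity and shows that $\nabla(f-\mu\gamma H)$ is $s^{-2}$-Lipschitz. The iteration is forward–backward splitting, which therefore converges [22]. For $s=0$, $H$ is affine on the domain of $f$. ∎

**Remark 1 (Comparison with $(C_1)$).** For $i\notin\Omega$, $f$ is bounded on the ray $y+\mathbb R_+y_ie_i$. A convex function cannot tend to $-\infty$ quadratically, so $(C_1)$ forces $BU^\top e_i=0$. The envelope subtracted in (1) therefore depends on $u_\Omega$ only. Model (2) also uses the curvature that the clipped samples provide inside $[-\vartheta,\vartheta]$.

### B. Recovery up to the identifiability limit

We set $\gamma$ by one linear program and $\mu$ by a formula:
$$\gamma:=\min\Big\{\|U^\top u\|_1:\ \langle y,u\rangle=1,\ \|u_\Omega\|_\infty\le\frac{9|\Omega|}{\vartheta m^2}\Big\},\qquad \mu:=\frac{\log^{C_1}m}{s}\sqrt{\frac{|\Omega|}{m}}.\tag{4}$$
For $s=0$ we take $\mu:=1$. The estimator does not use $k$. It is equivariant under a common rescaling of $(y,\vartheta,s)$, so it does not use the signal power either.

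**Theorem 1 (Recovery).** There are absolute constants $C_0,C_1$ such that, under Assumption 1 and (3), the following holds whp. The parameters (4) are well defined, $\mu\gamma s^2\le1/2$, and the convex function $J$ has a minimizer. Every minimizer $\hat x$ satisfies
$$\operatorname{dist}(x^\star,\mathbb R\hat x)\le Ls\sqrt{\frac k\vartheta},\qquad \frac{\|\hat x-x^\star\|}{\|x^\star\|}\le L\,\frac s\vartheta\sqrt{\frac{k}{\vartheta m}}=o(1).$$
In particular, $x^\star$ is the unique minimizer when $s=0$.

We call $\operatorname{dist}(x^\star,\mathbb R\hat x)$ the waveform error, since it ignores an overall gain. Both its bound and the upper limit in (3) are optimal up to logarithms.

**Theorem 2 (Optimality).** Under Assumption 1, let $\hat x$ be any measurable function of $(y,S)$.

- (a) If $s=0$ and $k\ge\max\{\vartheta m\log m,\log^{C_0}m\}$, then $\hat x\ne x^\star$ whp.
- (b) If $s>0$ and (3) holds, then $\operatorname{dist}(x^\star,\mathbb R\hat x)\ge C^{-1}s\sqrt{k/\vartheta}$ whp.

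### C. A barrier for convex regularizers and their enhancements

Call $\Psi:\mathbb R^m\to\mathbb R$ a *symmetric seed* if it is convex, invariant under signed permutations, and minimized only at $0$. Examples are the $\ell_p$ norms, sorted $\ell_1$ norms and the elastic net.

**Theorem 3 (Cubic barrier).** Suppose that Assumption 1 and (3) hold. If $k\ge\vartheta^3m\log^{C_0}m$, then whp every minimizer $\hat x$ of (1) satisfies
$$\|\hat x-x^\star\|\ge(1-o(1))\|x^\star\|.$$
This holds simultaneously for all $(\Psi,B,\mu)$ that obey $(C_1)$, in each of the following cases:

- (a) $s=0$, $\Psi$ is a symmetric seed, and $\mu>0$;
- (b) $s>0$, $\Psi=\|\cdot\|_1$, and $1\le\mu\le\sqrt\kappa/s^2$.

Conversely, if $s=0$ and $k\le\vartheta^3m/\log^{C_0}m$, then whp $x^\star$ is the unique minimizer of (1) with $\Psi=\|\cdot\|_1$ and $B=0$.

**Remark 2.** Beyond the barrier, model (1) is asymptotically no better than the zero estimate, even if $\Psi$ and $B$ are chosen from the data. The range in (b) contains the usual noise-level choice $\mu=\sqrt{\vartheta\log m}/s$. At $\vartheta=m^{-1/3}$, model (1) fails throughout (3), while model (2) succeeds up to $k=m^{2/3}/\log^{C_0}m$.

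## IV. Geometry of the unclipped samples

In this section we assume (3) and write $x$ for $x^\star$. Put
$$P:=U_SU_S^\top,\qquad \Gamma:=P/\kappa,\qquad \alpha_i:=\kappa^{-1/2}(U_{ij})_{j\in S},\qquad \rho:=\frac{\log m}{\sqrt k}.$$
Then $x_i=\langle\alpha_i,g\rangle$, $\langle\alpha_i,\alpha_{i'}\rangle=\Gamma_{ii'}$ and $\kappa\sum_i\alpha_i\alpha_i^\top=\mathrm{Id}$.

Fix a smooth, even, nonnegative, nonzero function $w_0$ supported in $[-\frac12,\frac12]$. Define
$$w(r):=\frac{w_0(r/\vartheta)}{\mathbb Ew_0(G/\vartheta)},\qquad D:=\operatorname{diag}w(x),\qquad \|h\|_D^2:=\langle h,Dh\rangle.$$
Then $w\le C/\vartheta$, $\mathbb Ew(G)=1$ and $q:=\mathbb EG^2w(G)\asymp\vartheta^2$. Finally, let
$$\zeta(r):=\operatorname{sign}r-\sqrt{2/\pi}\,r,\qquad z:=\kappa^{-1/2}U_S\zeta(g).$$

### A. The support

**Lemma 1.** Let $Z:=\sqrt k(\Gamma-\mathrm{Id})$ and $Y:=Z\circ Z-\mathbf 1\mathbf 1^\top$. Whp,
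$$\max_{i,i'}|\Gamma_{ii'}-\delta_{ii'}|\le\rho,\qquad \big||S|-k\big|\le\rho k,\qquad \|Y\|_{\rm op}\le L\eta m.$$

*Proof.* With $\phi:=\sqrt m\,U$, we have
$$Z_{ii'}=k^{-1/2}\sum_j(1_{j\in S}-\kappa)\phi_{ij}\phi_{i'j}.$$
Bernstein's inequality gives the first claim, and $|S|=\kappa\operatorname{tr}\Gamma$ gives the second. These two claims use only the lower bound in (3).

The quantity $\mathbb E\operatorname{tr}(Y/m)^4$ is the average over $(i_1,\dots,i_4)$ of $\mathbb E\prod_{e=1}^4(Z_e^2-1)$, where $Z_e:=Z_{i_ei_{e+1}}$ and $i_5:=i_1$. This expectation is a fixed polynomial in the joint cumulants of the $Z_e$, and it vanishes for independent standard Gaussians. The cumulants of orders $3$ to $8$ are $O(k^{-1/2})$. The covariances are bounded and equal
$$\Sigma_{ee'}=\frac{1-\kappa}m\sum_j\phi_{i_ej}\phi_{i_{e+1}j}\phi_{i_{e'}j}\phi_{i_{e'+1}j}.$$

If $e\ne e'$, one of the four index variables occurs exactly once in this product. Averaging over it and using the orthogonality of $U$ shows that $\Sigma_{ee'}$ has mean square $O(1/m)$.

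If $e=e'$, we use
$$\frac1m\sum_j\phi_{ij}^2\phi_{i'j}^2-1=\sum_j\Big(U_{ij}^2-\frac1m\Big)\phi_{i'j}^2.$$
By Assumption 1, this has mean square $O(1/m)$ over $i$.

Hence $\mathbb E\operatorname{tr}(Y/m)^4\le C(k^{-1/2}+\kappa)\le C\eta^4$. Markov's inequality finishes the proof. ∎

From now on we condition on such an $S$.

### B. Linear statistics

Call $F$ *admissible* if $|F(r)|\le C(1+r^2+\vartheta^{-1}1_{|r|\le4\vartheta})$. Say that $F$ has *order $d$* if $\hat F(\nu)=0$ for all $\nu<d$. Put $\|F\|_*:=\sup_\nu2^{-\nu}|\hat F(\nu)|$. By Cramér's bound, an admissible $F$ satisfies
$$\|F^b\|_*\le(Cb)^b\vartheta^{1-b}\qquad(b=1,2,\dots).\tag{5}$$

**Lemma 2.** For a deterministic admissible $F$, the following hold whp.

- (a) If $F$ is even, then $m^{-1}\sum_iF(x_i)=\mathbb EF(G)+o(1)$.
- (b) If $F$ has order $3$, then $\sqrt\kappa\|U^\top F(x)\|_\infty\le L(\|F\|_*k^{-1/4}+\sqrt{\kappa/\vartheta})\le L\eta$.
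- (c) $\sqrt\kappa\|U^\top(D-\mathrm{Id})z\|_\infty\le L\eta$.

*Proof.* Let $p:=2\lceil\log m\rceil$. By Markov's inequality and a union bound, it suffices to bound each coordinate in $L^p$.

Take at most $2p$ distinct members $X_l$ of the Gaussian family $\{x_i\}\cup\{g_j\}$. Their covariance matrix is entrywise within $\rho$ of the identity. With $\lambda^2:=4p\rho$, we can therefore write, in law,
$$X=\lambda X'+\sqrt{1-\lambda^2}X''.$$
Here $X''$ is standard Gaussian and independent of $X'$, and the covariance of $X'$ has spectrum in $[\frac12,\frac32]$.

The density of $X_l'$ relative to $N(0,1)$ is bounded in $L^2$. Thus $\|\psi_\nu(X'_l)\|_{L^{2p}}\le C(4p)^{\nu/2}$. Integrate out $X''$ by Mehler's formula and apply Hölder's inequality. For functions $F_l$ of orders $d_l\le4$, this gives
$$\Big|\mathbb E\prod_lF_l(X_l)\Big|\le\prod_lC\|F_l\|_*\sum_{\nu\ge d_l}(4\lambda\sqrt p)^\nu\le\prod_lL\|F_l\|_*k^{-d_l/4}.\tag{6}$$

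Let $F$ have order $d$, and let $|a_i|\le C$ be deterministic. Expand the $p$th power of $m^{-1}\sum_ia_iF(x_i)$, and group the terms by the partition that records equal indices. By (5) and (6), after summation over its index:

- a singleton contributes at most $L\|F\|_*k^{-d/4}$;
- a block of size $b\ge2$ contributes at most $L^b(\vartheta m)^{1-b}\le(L/\sqrt{\vartheta m})^b$.

There are at most $p^p$ partitions, so
$$\Big\|\frac1m\sum_ia_iF(x_i)\Big\|_{L^p}\le L\big(\|F\|_*k^{-d/4}+(\vartheta m)^{-1/2}\big).\tag{7}$$
Applying (7) to $F-\mathbb EF(G)$ with $d=2$ gives (a). Taking $d=3$ and $a_i=\sqrt m\,U_{il}$, and multiplying by $\sqrt k$, gives (b).

For (c), write $w(r)-1=\frac{q-1}2(r^2-1)+v(r)$, where $v$ is admissible of order $4$. The $l$th coordinate of $\sqrt\kappa\,U^\top(v(x)\circ z)$ is
$$\sum_i\sum_{j\in S}U_{il}U_{ij}\,v(x_i)\zeta(g_j).$$
Repeat the expansion, now partitioning the $j$ indices as well. Since $\zeta$ has order $3$, a $j$-singleton contributes at most $L|S|k^{-3/4}\le L\sqrt k$. A $j$-block of size $b\ge2$ contributes at most $L^b|S|\le(L\sqrt k)^b$. The $L^p$ norm is therefore at most $L\sqrt k\,(k^{-1}+(\vartheta m)^{-1/2})\le L\eta$.

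It remains to treat $x_i^2-1=(\Gamma_{ii}-1)+(x_i^2-\Gamma_{ii})$. The first part yields a linear form in the $\zeta(g_j)$ whose coefficient vector has norm at most $\rho$. Its $L^p$ norm is at most $L\rho$. The second part yields
$$\sum_{j,a,b}A_{jab}\,\zeta(g_j)(g_ag_b-\delta_{ab}),\qquad A:=\sqrt\kappa\sum_iU_{il}\,\alpha_i^{\otimes3}.$$
Here
$$\|A\|_{\rm F}^2=\kappa\sum_{i,i'}U_{il}U_{i'l}\Gamma_{ii'}^3\le8\kappa+k\rho^3.$$
The variables $\zeta(G)$, $G\zeta(G)$ and $(G^2-1)\zeta(G)$ are centered. So every term is a product of centered functions of distinct coordinates of $g$, each with $L^p$ norm at most $L$. Split the sum by the order pattern of $(j,a,b)$ and apply Burkholder's inequality at most three times. This bounds the $L^p$ norm by $L\|A\|_{\rm F}\le L\eta$. ∎

### C. Decoupling the window from the signal

A direct Lipschitz bound on $w$ would lose powers of $\vartheta$. The next lemma loses only logarithms.

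Let $\omega_\tau(r):=\tau/(\tau^2+r^2)$. Write $[\,\cdot\,]_{\ge d}$ for the removal of the Wiener chaos components of order less than $d$. Let $x^1,x^2,\dots$ be independent copies of $x$, generated by $g^1,g^2,\dots$.

**Lemma 3.** Let $1\le d\le3$ and $\tau\ge\vartheta$. Suppose that $|F^{(l)}|\le C\tau^{-l}\omega_\tau$ for $0\le l\le d$. Then every seminorm $\mathcal N$ on $\mathbb R^m$ satisfies
$$\mathbb E\,\mathcal N([F(x)]_{\ge d})\le L\sup_{\tau',b}\mathbb E\,\mathcal N(b\circ x^1\circ\dots\circ x^d).$$
The supremum is over $\tau'\ge\vartheta$ and functions $b=b(x)$ with $|b_i|\le\omega_{\tau'}(x_i)$.

*Proof.* Put $g_\theta:=g\cos\theta+g^1\sin\theta$ and $Q_\theta\mathbf F(g):=\mathbb E[\mathbf F(g_\theta)\mid g]$. The operator $Q_\theta$ multiplies the $\nu$th chaos by $\cos^\nu\theta$. These operators commute, so
$$\frac d{d\theta}Q_\theta^2\mathbf F(g)=2\,\mathbb E\big[\nabla(Q_\theta\mathbf F)(g_\theta)\,\dot g_\theta\mid g\big].$$
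The pair $(g_\theta,\dot g_\theta)$ has the law of $(g,g^1)$. Integration and Jensen's inequality give
$$\mathbb E\,\mathcal N(\mathbf F-\mathbb E\mathbf F)\le2\int_0^{\pi/2}\mathbb E\,\mathcal N\big(\nabla(Q_\theta\mathbf F)(g)\,g^1\big)\,d\theta.\tag{8}$$

We allow the function to depend on $i$ and take $\mathbf F_i=[F_i(x_i)]_{\ge d}$. The vector on the right of (8) then has entries $[F'_{i,\theta}(x_i)]_{\ge d-1}\,x_i^1$, where
$$F_{i,\theta}(r):=(F_i*\varphi_\lambda)(r\cos\theta),\qquad\lambda:=\sqrt{\Gamma_{ii}}\sin\theta,$$
and $\varphi_\lambda$ is the $N(0,\lambda^2)$ density.

We have $|\varphi_\lambda^{(l)}|\le C\lambda^{-l}\omega_\lambda$ and $\omega_\tau*\omega_\lambda=\pi\omega_{\tau+\lambda}$. Put the derivatives on $F_i$ if $\lambda\le\tau$, and on $\varphi_\lambda$ otherwise. With $\tau_\theta:=(\tau+\sin\theta)/\cos\theta\ge\vartheta$, we obtain
$$|F_{i,\theta}^{(l)}|\le\frac{C}{\tau+\sin\theta}\,\tau_\theta^{-(l-1)}\,\omega_{\tau_\theta}\qquad(1\le l\le d).$$
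Thus $(\tau+\sin\theta)F'_{i,\theta}$ satisfies the hypothesis with $(d-1,\tau_\theta)$ in place of $(d,\tau)$.

Apply (8) $d$ times, conditioning on the copies already introduced, and take the supremum at the end. Each integration costs $\int_0^{\pi/2}(\vartheta+\sin\theta)^{-1}d\theta\le C\log m$. ∎

The lemma applies to $w$ with $\tau=\vartheta$, and to every $\omega_\tau$ with $\tau\ge\vartheta$.

### D. Restricted isometry with one exceptional direction

**Lemma 4.** There is an absolute constant $a$ such that the following holds whp. First,
$$\big\|P(D-\mathrm{Id})P-(q-1)xx^\top/m\big\|_{\rm op}=o(1).\tag{9}$$
Second, with $N(v):=\max\{\|v\|,\ (\log m)^a\|U^\top v\|_1/\sqrt k\}$, uniformly over $v\in\mathbb R^m$,
$$|\langle v,(D-\mathrm{Id})v\rangle|\le o(1)N(v)^2,\qquad\|P(D-\mathrm{Id})v\|\le o(1)N(v).\tag{10}$$

*Proof.* **Step 1: weighted Gram matrices.** For $\tau\ge\vartheta$, let $\mathcal A_r$ be the matrix with rows $\sqrt{\kappa\omega_\tau(x_i)}\,\alpha_i^{\otimes r}$, and put $\Lambda_r:=\|\mathcal A_r\|_{\rm op}^2$. Separating the diagonal of $\mathcal A_r\mathcal A_r^\top$ gives, for $r\le4$,
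$$\Lambda_r\le C\kappa/\vartheta+\kappa\rho^r\sum_i\omega_\tau(x_i).$$
Since $\mathbb E\omega_\tau(x_i)\le C$, we get $\mathbb E\Lambda_2\le L$ and $\mathbb E\Lambda_3,\mathbb E\Lambda_4\le L\eta^2$.

If $|b_i|\le\omega_\tau(x_i)$, then
$$\Big\|\kappa\sum_ib_i\alpha_i^{\otimes(r+r')}\Big\|_{r|r'}\le\sqrt{\Lambda_r\Lambda_{r'}}.\tag{11}$$
Consider the seminorm $\mathcal N_0(b):=\|\kappa\sum_ib_i\alpha_i\alpha_i^\top\|_{\rm op}$, for which $\Lambda_1=\mathcal N_0(\omega_\tau(x))$. The number $\bar\Lambda:=\sup_\tau\mathbb E\Lambda_1$ is finite. Lemma 3 with $d=1$, Fact 1 and (11) give $\bar\Lambda\le C+L\bar\Lambda^{1/2}$. Hence $\bar\Lambda\le L$.

The same argument with $d=3$ gives
$$\mathbb E\,\mathcal N_0([w(x)]_{\ge3})\le L\sup_\tau\mathbb E\big(\sqrt{\Lambda_1\Lambda_4}+\sqrt{\Lambda_2\Lambda_3}\big)\le L\eta.\tag{12}$$

**Step 2: the components of low order.** Recall that $w$ is even, $\int w\le C$ and $\Gamma_{ii}=1+O(\rho)$. The chaos components of $w(x_i)$ of orders $0,1,2$ are therefore
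$$1+O(\rho),\qquad0,\qquad\tfrac12(q-1+O(\rho))(x_i^2-\Gamma_{ii}).$$
The $O(\rho)$ terms have operator norm at most $L\rho$ whp.

With $T:=\kappa\sum_i\alpha_i^{\otimes4}$, we have
$$U_S^\top\operatorname{diag}(x_i^2-\Gamma_{ii})U_S=\sum_{a,b}(g_ag_b-\delta_{ab})T_{ab\cdot\cdot}.$$
Split $T=T^0+T'$, where $T^0_{abcd}:=k^{-1}(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. The contribution of $T^0$ is
$$2gg^\top/k+k^{-1}(\|g\|^2-|S|-2)\mathrm{Id}.$$
The second term is $o(1)$ whp, and $U_Sgg^\top U_S^\top/k=xx^\top/m$. This produces the rank-one term in (9).

By (8) and Fact 1, the contribution of $T'$ has expected norm at most $L\max\{\|T'\|_{1|3},\|T'\|_{2|2}\}$. The unweighted form of (11) gives
$$\|T'\|_{1|3}\le\sqrt{8\kappa+k\rho^3}+3\sqrt{|S|}/k\le L\eta.$$

For the other flattening, put $v_i:=\operatorname{vec}(\alpha_i\alpha_i^\top-\mathrm{Id}/k)$. The matrix $\kappa\sum_iv_iv_i^\top$ has entries $T_{abcd}-\delta_{ab}\delta_{cd}/k$. Its norm equals that of the Gram matrix with entries
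$$\kappa\langle v_i,v_{i'}\rangle=\frac{Y_{ii'}+O(\rho)}m+O(\kappa)\delta_{ii'}.$$
The other two terms of $T^0$ have norm $1/k$ each. Lemma 1 therefore yields $\|T'\|_{2|2}\le L\eta$. Together with (12) and Markov's inequality, this proves (9).

**Step 3: compressible vectors.** Let $\sigma:=(\log m)^{-a}$, and take $\mathcal K$ from Fact 2 with $k'=\sigma^2k$. This set is the unit ball of $N$. In this step the exponents in $L$ do not depend on $a$. Put
$$\mathcal N_1(b):=\sup_{\mathcal K}\Big|\sum_ib_iv_i^2\Big|,\qquad\mathcal N_2(b):=\sup_{\mathcal K}\|P(b\circ v)\|,\qquad R:=\mathcal N_1(\omega_\tau(x)).$$

Let $|b_i|\le\omega_\tau(x_i)$. Given $x$, the process $\sum_ib_ix_i^1v_i^2$ satisfies Fact 2(a) with $M=2\sqrt{\Lambda_1R/\kappa}$. Hence
$$\mathbb E\,\mathcal N_1(b\circ x^1)\le L\sigma\,\mathbb E\sqrt{\Lambda_1R}.$$
Lemma 3 applied to $\omega_\tau$ shows that the finite number $\bar R:=\sup_\tau\mathbb ER$ obeys $\bar R\le C+L\bar R^{1/2}$. Thus $\bar R\le L$. Applied to $w$, the lemma now gives $\mathbb E\,\mathcal N_1([w(x)]_{\ge1})\le L\sigma$.

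Next,
$$U_S^\top(b\circ x^1\circ x^2\circ v)=T_v[g^1,g^2],\qquad T_v:=\sqrt\kappa\sum_ib_iv_i\alpha_i^{\otimes3}.$$
The definitions give
$$\|T_v[g^1]\|_{\rm op}\le\frac{\Lambda_1\|x^1\|_\infty}{\sqrt\kappa}\|v\|_\infty,\qquad\|T_v\|_{2|1}\le\sqrt{\frac{\Lambda_1\Lambda_2}\kappa}\,\|v\|_\infty,\qquad\sup_{\mathcal K}\|T_v\|_{\rm F}\le\sqrt{\Lambda_3R}.$$
Apply Fact 2(b) in $g^2$. Then apply it in $g^1$ to bound $\sup_{\mathcal K}\|T_v[g^1]\|_{\rm F}$. With Lemma 3, this yields $\mathbb E\,\mathcal N_2([w(x)]_{\ge2})\le L(\sigma+\eta)$.

Finally, $[w(x)]_{\ge1}=[w(x)]_{\ge2}=w(x)-\mathbf 1+O(\rho)$ entrywise. Choosing $a$ large and applying Markov's inequality proves (10). ∎

### E. The basic inequalities

Put $y^0:=\operatorname{clip}_\vartheta(x)$ and $p_\vartheta:=\mathbb P(|G|<\vartheta)$. Then $\mathbb E\,G\operatorname{clip}_\vartheta(G)=p_\vartheta\ge0.68\vartheta$.

Whp $\|\varepsilon\|_\infty=o(\vartheta)$, so
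$$\{i:|x_i|\le\vartheta/2\}\subset\Omega\subset\{i:|x_i|\le2\vartheta\}.$$
Lemma 2(a) and the law of large numbers for $g$ give, whp,
$$\begin{gathered}
\|x\|^2\asymp\|x\|_1\asymp m,\qquad\|x\|_D^2\asymp\vartheta^2m,\qquad\|U^\top x\|_1\asymp\sqrt{km},\qquad\|z\|^2\le Cm,\\
\tfrac13\vartheta m\le|\Omega|\le\#\{i:|x_i|\le4\vartheta\}\le C\vartheta m,\qquad\tfrac23\vartheta m\le\langle y,x\rangle\le C\vartheta m.
\end{gathered}\tag{13}$$

For $h\in\mathbb R^m$, write
$$h=tx+h'\ \text{ with }h'\perp x,\qquad\ell:=\frac{\|U_{S^c}^\top h\|_1}{\sqrt k},\qquad n:=\frac{\|U^\top h'\|_1}{\sqrt k}.$$
The functions $\zeta$ and $(\operatorname{clip}_\vartheta(r)-p_\vartheta r)/\vartheta$ are admissible of order $3$. Since $h'\perp x$, Lemma 2 implies that whp, for all $h$,
$$|\langle\operatorname{sign}x,h'\rangle|+\vartheta^{-1}|\langle y^0,h'\rangle|+|\langle(D-\mathrm{Id})z,h'\rangle|\le L\eta\sqrt m\,n.\tag{14}$$

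**Proposition 2.** Let $\eta_0:=\vartheta k^{-1/4}+\sqrt{\kappa/\vartheta}\le2\eta$. Whp, every $h$ satisfies
$$\vartheta\sqrt m\,|t|\le C\|h\|_D+L\eta_0n,\tag{15}$$
$$\|h'\|+n\le C\|h\|_D+L\ell,\tag{16}$$
$$\|U^\top(x+h)\|_1\ge(1+t)\|U^\top x\|_1+\sqrt k\big(\tfrac34\ell-C\|h\|_D\big).\tag{17}$$

*Proof.* The function $F(r):=(w(r)-q)r/\vartheta$ is odd and admissible of order $3$. For odd $\nu$ and $|r|\le1$, the identity $\psi_\nu'=\sqrt\nu\,\psi_{\nu-1}$ gives $|\psi_\nu(r)|\le C\sqrt\nu|r|$. Hence $\|F\|_*\le Cq/\vartheta\le C\vartheta$. Lemma 2(b) then gives
$$|\langle Dx,h'\rangle|\le L\eta_0\vartheta\sqrt m\,n.$$
Now (15) follows from (13) and $t\|x\|_D^2=\langle Dx,h\rangle-\langle Dx,h'\rangle$. It implies
$$\|h'\|_D\le C\|h\|_D+L\eta n.\tag{18}$$

Split $h'=Ph'+(\mathrm{Id}-P)h'$. Since $Ph'\perp x$, Lemma 4 gives
$$\big|\|h'\|_D^2-\|h'\|^2\big|\le o(1)(\|h'\|+L\ell)^2.$$
Thus $\|h'\|\le2\|h'\|_D+L\ell$. Also $n\le2\|h'\|+\ell$. Inserting (18) and absorbing the term $L\eta n$ proves (16).

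The vector $U_S\operatorname{sign}g$ equals $\sqrt\kappa\,z$ plus a multiple of $x$. Therefore
$$\|U^\top(x+h)\|_1\ge(1+t)\|U^\top x\|_1+\sqrt\kappa\langle z,h'\rangle+\sqrt k\,\ell.$$
By (9) and (13), $\|z\|_D\le C\sqrt m$. Using (14), (18) and (16), we get
$$\sqrt\kappa|\langle z,h'\rangle|\le C\sqrt k\|h'\|_D+L\eta\sqrt k\,n\le\sqrt k\,(C\|h\|_D+L\eta\ell).$$
This proves (17). ∎

## V. Proofs of the theorems

### A. Proof of Theorem 1

**Step 1: the parameter $\gamma$.** By (13), $x/\langle y,x\rangle$ is feasible in (4). So
$$\gamma\le\|U^\top x\|_1/\langle y,x\rangle\le C\sqrt\kappa/\vartheta.$$
It follows that $\mu\gamma s^2\le Cs\sqrt{\kappa/\vartheta}\log^{C_1}m=o(1)$.

Let $u$ attain the minimum in (4), and put $h:=\langle y,x\rangle u-x$. Then $\langle y,h\rangle=0$ and $\|h_\Omega\|_\infty\le C\vartheta$. Hence $\|h\|_D\le C\vartheta\sqrt m$.

The vector $y/\vartheta-\operatorname{sign}x$ has bounded entries and is supported on $\Omega$. So $|\langle\operatorname{sign}x,h\rangle|\le C\vartheta^2m$. By (13) and (14),
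$$\sqrt m\,|t|\le C\vartheta^2\sqrt m+L\eta n.$$
Inserting this and (16) into (17) gives
$$\gamma\langle y,x\rangle=\|U^\top(x+h)\|_1\ge\|U^\top x\|_1-C\vartheta\sqrt{km}.$$
Finally, $y-y^0$ is supported where $|x_i|\le2\vartheta$, so $|\langle y-y^0,x\rangle|\le C\vartheta^3m$. We conclude that
$$\big|\gamma\langle y^0,x\rangle-\|U^\top x\|_1\big|\le C\vartheta\sqrt{km}.\tag{19}$$

**Step 2: cancellation of the shrinkage.** For an arbitrary $h$, (19) and (14) give
$$\big|t\|U^\top x\|_1-\gamma\langle y^0,h\rangle\big|\le\sqrt k\,\big(C\vartheta\sqrt m\,|t|+L\eta n\big).$$
By Proposition 2, it follows that
$$\|U^\top(x+h)\|_1-\|U^\top x\|_1-\gamma\langle y^0,h\rangle\ge\sqrt k\big(\tfrac12\ell-C\|h\|_D\big).\tag{20}$$

Suppose that $s=0$ and $J(x+h)\le J(x)$. Then $\|h\|_D=0$, and the left side of (20) equals $J(x+h)-J(x)$. Hence $\ell=0$, and (15) and (16) force $h=0$. This settles the noiseless case.

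**Step 3: the score.** Let $s>0$. Given $x$, the entries of $\nabla f(x)$ are independent and equal $-s^{-2}\mathbb E[\varepsilon_i\mid y_i,x]$. By Jensen's inequality, they are centered and subgaussian with parameter $1/s$.

Whp every sample with $|x_i|>2\vartheta$ is clipped with the correct sign. The corresponding entry then has modulus at most $s^{-1}e^{-(\log m)^2/2}$. There are at most $C\vartheta m$ other samples. Subgaussian tail bounds give, whp,
$$\|U^\top\nabla f(x)\|_\infty\le L\sqrt\vartheta/s,\qquad|\langle\nabla f(x),x\rangle|\le L\sqrt{\vartheta^3m}/s.$$
By (15) and (16),
$$|\langle\nabla f(x),h\rangle|\le Ls^{-1}\sqrt{\vartheta k}\,(\|h\|_D+\ell).$$
Choose $C_1$ so that the right side is at most $\frac14\mu\sqrt k(\|h\|_D+\ell)$.

**Step 4: the error.** We have $\nabla H(x)=y^0$ and $\|h_\Omega\|^2\ge\vartheta\|h\|_D^2/C$. Proposition 1, (20) and Step 3 yield
$$J(x+h)-J(x)\ge\frac{\vartheta}{Cs^2}\|h\|_D^2+\mu\sqrt k\big(\tfrac14\ell-C\|h\|_D\big).$$
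If $J(x+h)\le J(x)$, then
$$\ell\le C\|h\|_D,\qquad\|h\|_D\le C\mu s^2\sqrt k/\vartheta\le Ls\sqrt{k/\vartheta}.$$
By (15) and (16),
$$\|h'\|+\vartheta\sqrt m\,|t|\le Ls\sqrt{k/\vartheta}.$$
The sublevel set of $J$ at $J(x)$ is therefore compact, and a minimizer exists. Moreover, $|t|=o(1)$ by (3). Both bounds of the theorem follow from $\hat x=(1+t)x+h'$. ∎

### B. Proof of Theorem 2

(a) By the first two claims of Lemma 1, whp $|S|\ge k/2$ and $\mathbb E[\,|\Omega|\mid S]\le C\vartheta m$. So $|\Omega|<|S|$ whp.

Fix $S$, a set $\Omega$ with $|\Omega|<|S|$, and the signs of the clipped samples. Then $y$ depends on $g$ only through the noninjective linear map $g\mapsto x_\Omega$. Each fiber of this map contains at most one $g$ that has this pattern and satisfies $\hat x=x$. By Fubini's theorem, these $g$ form a null set. There are finitely many patterns, so the claim follows.

(b) Write $g=\sqrt{1-s^2}\,g^0+sg^1$ with independent standard Gaussian vectors. Correspondingly, $x=x^0+sx^1$. Let $I:=\{i:|x_i^0|\le3\vartheta\}$, and reveal
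$$\mathcal D:=\big(S,\ g^0,\ (x_i+\varepsilon_i)_{i\in I}\big).$$
Whp $\|sx^1\|_\infty<\vartheta$ and $\|\varepsilon\|_\infty<\vartheta$. Then $y$ coincides with a function of $\mathcal D$, and $|I|\le C\vartheta m$ by (13). We may thus assume that $\hat x$ is a function of $\mathcal D$.

Given $\mathcal D$, the vector $g$ is Gaussian with precision matrix $s^{-2}(\mathrm{Id}+\sum_{i\in I}\alpha_i\alpha_i^\top)$. Its trace is at most $C\vartheta m/s^2$. So at least $|S|/2$ eigenvalues of the covariance are at least $s^2\kappa/(C\vartheta)$.

By interlacing, all but one of these remain after projection orthogonally to $U_S^\top\hat x$. Anderson's inequality and the lower tail of the $\chi^2$ law then give, whp,
$$\operatorname{dist}(g,\mathbb RU_S^\top\hat x)^2\ge\frac{ks^2\kappa}{C\vartheta}.$$
Since $\operatorname{dist}(x,\mathbb R\hat x)^2\ge\kappa^{-1}\operatorname{dist}(g,\mathbb RU_S^\top\hat x)^2$, the claim follows. ∎

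### C. Proof of Theorem 3

Let $\beta:=(\vartheta^3/\kappa)^{1/3}$, so that $\vartheta\le\beta\le\log^{-C_0/3}m$. It suffices to prove
$$\|U_S^\top\hat x\|_1\le L\sqrt{\beta km}.\tag{21}$$
Indeed, $\|U^\top x\|_\infty\le L\kappa^{-1/2}$ whp. So (21) gives $\langle\hat x,x\rangle\le L\sqrt\beta\,m=o(\|x\|^2)$, and hence $\|\hat x-x\|\ge(1-o(1))\|x\|$.

Define a shrunken competitor by
$$\tilde x_i:=\begin{cases}y_i,&i\in\Omega,\\ \operatorname{sign}(y_i)\max\{2\vartheta,\beta|x_i|\},&i\notin\Omega.\end{cases}$$
Whp the entries of $r:=\tilde x-\beta x$ are at most $3\vartheta$ in modulus and vanish where $|x_i|\ge2\vartheta/\beta$. The expected number of remaining indices is at most $C\vartheta m/\beta$. Thus, whp,
$$\|r\|^2\le L\vartheta^3m/\beta=L\beta^2k,\qquad\|U^\top\tilde x\|_1\le\beta\|U^\top x\|_1+\sqrt m\|r\|\le L\beta\sqrt{km}.\tag{22}$$

(a) Here $r=\vartheta F(x)$ for a bounded odd function $F$. Subtracting the linear Hermite component of $F$ and applying Lemma 2(b) gives $\sqrt\kappa\|U^\top r\|_\infty\le L\vartheta$. So, for some $b=L\beta\kappa^{-1/2}$,
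$$\|U^\top\tilde x\|_\infty\le b,\qquad\|U^\top\tilde x\|_1\le b|S|.$$
These inequalities place $U^\top\tilde x$ in the convex hull of the signed permutations of $b\mathbf 1_S$.

By Remark 1, the envelope in (1) is constant on the domain of $f$. This domain contains $\tilde x$, so
$$\Psi(U^\top\hat x)\le\Psi(U^\top\tilde x)\le\Psi(b\mathbf 1_S).$$
On the other hand, averaging suitable signed permutations of $U^\top\hat x$ gives
$$\Psi(U^\top\hat x)\ge\Psi(\hat b\mathbf 1_S),\qquad\hat b:=\|U_S^\top\hat x\|_1/|S|.$$
A symmetric seed is strictly increasing along rays from $0$. Therefore $\hat b\le b$, which implies (21).

(b) We have $f\ge0$ and $0\le\Psi_B\le\|\cdot\|_1$. Also
$$f(\tilde x)\le-m\log\Phi(\log m)\le1/m\le\beta.$$
Comparing the costs at $\hat x$ and $\tilde x$, and using $1\le\mu\le\sqrt\kappa/s^2$, gives
$$\|(\hat x-y)_\Omega\|^2\le2s^2\big(\beta+\mu\|U^\top\tilde x\|_1\big)\le L\beta k.$$
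Next compare $\hat x$ with the vector that equals $\hat x$ on $\Omega$ and $\tilde x$ elsewhere. The quadratic part of $f$ is the same at both points, and so is the envelope, by Remark 1. Therefore
$$\|U^\top\hat x\|_1\le\beta/\mu+\|U^\top\tilde x\|_1+\sqrt m\,\|(\hat x-y)_\Omega\|.$$
With (22), this gives (21). None of the events used depends on $(\Psi,B,\mu)$.

For the converse, let $x+h$ be feasible, so that $\|h\|_D=0$. By (15) and (16),
$$|t|\,\|U^\top x\|_1\le L(\eta_0/\vartheta)\sqrt k\,\ell=L\big(k^{-1/4}+\sqrt{\kappa/\vartheta^3}\big)\sqrt k\,\ell=o(1)\sqrt k\,\ell.$$
If $\|U^\top(x+h)\|_1\le\|U^\top x\|_1$, then (17) forces $\ell=0$, and hence $h=0$. ∎

## VI. Conclusion

Subtracting a sample-domain Huber function from the $\ell_1$ regularizer preserves overall convexity and raises the recoverable sparsity from about $\vartheta^3m$ to about $\vartheta m$. The resulting threshold and waveform error are optimal up to logarithmic factors.

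The analysis assumes Gaussian amplitudes on a random support, and the logarithmic exponents are not optimized. The bound on the full error, which includes the overall gain, exceeds the waveform bound by a factor $1/\vartheta$. We do not claim that this factor is necessary.
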